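# Power Constrained Bandits at a Square-Root Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that runs inside a clinical study has to serve its users and also leave enough randomized data to detect a treatment effect. Yao et al. (2021) secure power by keeping action probabilities in $[\pi_{\min},1-\pi_{\min}]$, which adds $\pi_{\min}T$ to the regret of each of $N$ users. We give a meta-algorithm that keeps the power of any test designed for such a trial, with a small prescribed increase in Type 1 error, and reduces the added term to order $\sqrt{\pi_{\min}T\log N}$. For exogenous features we remove the logarithm. We also prove finite-sample power guarantees that need no working model, together with lower bounds for all wrappers and all tests. In fixed dimension, the bounds match up to constants for exogenous features. For history-dependent features they match in the leading constant as the effect size and then the level tend to zero.

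## 1 Introduction

Mobile health studies increasingly let a learning algorithm decide when to send an intervention. Such a study should treat its participants well, and it should be able to tell afterwards whether the intervention does anything.

Yao et al. (2021) meet both goals with a wrapper around a contextual bandit algorithm. They compute $\pi_{\min}=1-\pi_{\max}$ so that policies with action probabilities in $[\pi_{\min},\pi_{\max}]$ are asymptotically powered. Their data-dropping wrapper turns an algorithm with regret $\mathcal R(T)$ into such a policy. For effects bounded by one, its regret per user is at most
$$\mathcal R(\pi_{\max}T)+\pi_{\min}T .$$
No fixed clip can avoid the last term, and they leave open whether adaptive clipping does better.

We show that it does, and we determine how much better. The reward lost by overriding the algorithm is a single number, which can be estimated without any model. If there is no treatment effect, that number is zero. A wrapper that tracks it will therefore either lose little or obtain evidence against the null hypothesis.

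The table gives the order of the added regret per user, for fixed error levels and rewards of unit scale. In our bounds, $\mathcal R(T)$ is multiplied by a factor of at most 2.

| Method | Power guarantee | Users run separately | Users share one statistic |
|---|---|---|---|
| Yao et al. | asymptotic | $\pi_{\min}T$ | not considered |
| Theorems 2 and 5 | inherited from any given test | $\sqrt{\pi_{\min}T\log N}$ | $\sqrt{\pi_{\min}T/N}$ |
| Theorems 3 and 5 | finite-sample, exogenous features | $\sqrt{\pi_{\min}T}$ | $\sqrt{\pi_{\min}T/N}$ |

**Generalizable insights.** Detecting an effect is much cheaper than estimating it to a fixed precision. A designer who needs only detection can keep a preferred algorithm and measure it against the true oracle, with no need for a clipped one.

**Structure.** Section 3 sets up the problem. Section 4 presents the meta-algorithm and its power guarantees. Section 5 gives the regret bound and the lower bounds. The longer proofs are in Appendix A.

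## 2 Related Work

One line of work quantifies the conflict between regret and estimation. Simchi-Levi and Wang (2023) treat point estimates. Ma, Cai and Wei (2026) treat confidence intervals: with two arms and gap $\Delta$, intervals of length $\rho$ cost regret of order $\sigma^2\Delta/\rho^2$. Fixed clipping pays this much. We show that testing costs order $\sigma^2/\rho$, uniformly in $\Delta$.

Other work modifies or calibrates a given algorithm. Liang and Bojinov (2023) mix it with uniform randomization on a deterministic schedule. Molitor and Gold (2025) reduce the weight of an arm once its effect is significant, which is close in spirit to our rule. They evaluate power by simulation, as do Li et al. (2026).

Stopping exploration after a sequential test is an old idea. For stationary arms it is analyzed by Garivier, Kaufmann and Lattimore (2016) and Degenne et al. (2019), and we do not claim the $1/\rho$ rate as new in that case. Monitoring harm during an experiment appears in conservative bandits (Wu et al., 2016) and in Ham et al. (2022). Our setting has a black-box algorithm, an arbitrary non-stationary baseline, and effects whose sign varies with the context.

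Several tools are borrowed:

- Action centering comes from Greenewald et al. (2017) and Boruvka et al. (2018).
- Our supermartingales follow Delyon (2009) and Catoni (2012).
- The leave-out quadratic statistic and its $\sqrt p$ rate are standard for non-adaptive data (Ingster, Tsybakov and Verzelen, 2010; Kline, Saggio and Sølvsten, 2020).
- Logarithmic penalties for adaptive covariates were found by Khamaru et al. (2021) and Lattimore (2023). Our history-dependent lower bound adapts the feedback code of Schalkwijk and Kailath (1966).

To our knowledge, the minimax regret cost of a power guarantee has not been determined before in this setting.

## 3 Technical Preliminaries: Notation, Model, and the Price of Power

**Basic notation.** There are $N$ users with $T$ rounds each. We list the $n=NT$ rounds in a fixed chronological order. In round $i$:

- a context is observed, which includes features $Z_i\in\mathbb R^p$;
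- the user's copy of an algorithm $\mathcal A$ proposes $B_i\in\{0,1\}$;
- the wrapper picks $A_i\in\{0,1\}$ and observes $R_i=R_i(A_i)$.

Let $\mathbb E_i$ denote expectation given all earlier rounds, the present context and $B_i$. Given these, $A_i$ is independent of the potential rewards. The treatment effect is $\mu_i=\mathbb E_i[R_i(1)-R_i(0)]$, and $\|\mu\|^2=\sum_i\mu_i^2$.

The users are split into $G$ equal groups of $M=n/G$ rounds each. A *procedure* consists of a wrapper and a final test. The wrapper may use the data of the current group and a random seed common to all groups. The test may use all data. The protocol of Yao et al. is $G=N$, and full pooling is $G=1$.

**Preliminaries: environments.** Our only standing assumption is that, for a known $\sigma$,
$$\mathbb E_i[R_i(0)^2]\le\sigma^2,\qquad \mathbb E_i[R_i(1)^2]\le\sigma^2. \tag{1}$$
Any prediction of the baseline reward may be subtracted first. A poor prediction enlarges $\sigma$ but does no other harm. Unlike the residual variance used by Yao et al., $\sigma^2$ also bounds the remaining mean. The baseline and the noise may depend on the past arbitrarily.

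**Preliminaries: hypotheses.** The null hypothesis is $\mu\equiv0$. Under the alternative, $\mu_i=Z_i^\top\delta$ for a fixed unknown $\delta$. Fix an effect size $\rho>0$ and error levels $\alpha,\beta>0$ with $\alpha+\beta<1$. A procedure is *valid* for a class of environments if, for every $\mathcal A$, it rejects with probability at most $\alpha$ under each null in the class and meets the corresponding power requirement below.

*Exogenous features.* The $Z_i$ form an arbitrary deterministic sequence, revealed one at a time. Let $\Pi$ be the orthogonal projection onto the column space of the $n\times p$ feature matrix. We require power at least $1-\beta$ whenever
$$\|\mu\|^2\ge n\rho^2\qquad\text{and}\qquad \sum_i\Pi_{ii}\mu_i^2\le\tfrac12\|\mu\|^2. \tag{2}$$
The second condition is automatic if each feature vector occurs at least twice, as in the HeartSteps simulator used by Yao et al. It also follows from the first if $n\rho^2\ge8p\sigma^2$, because $|\mu_i|\le2\sigma$.

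*History-dependent features.* The $Z_i$ may depend on the past, with $\|Z_i\|\le1$ and $\|\delta\|\le D$ for a known $D\ge\rho$. We require
$$\mathbb P\big(\text{accept and }\|\mu\|^2\ge n\rho^2\big)\le\beta .$$

When $n\rho^2\ge4\sigma^2\kappa$, let $q(\kappa)$ be the smaller root of
$$q(1-q)=\frac{\sigma^2\kappa}{n\rho^2}.$$
This is the formula of Yao et al. for $\pi_{\min}$ when $\kappa$ is their non-centrality constant, which is of order $\sqrt p$.

**Preliminaries: regret and price.** Define
$$\mathrm{reg}=\mathbb E\sum_i\big(\max\{\mu_i,0\}-A_i\mu_i\big),\qquad \mathrm{cost}=\mathbb E\sum_i(B_i-A_i)\mu_i .$$
The first is the total regret against the unclipped oracle. The second is the reward lost by overriding $\mathcal A$. The *price of power* is the infimum, over valid procedures, of the supremum of the cost over all $\mathcal A$ and all environments satisfying (1). We write $\mathrm{Price}_{\rm ex}$ and $\mathrm{Price}_{\rm hd}$ for the two notions of validity.

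## 4 Power with Adaptive Clipping

The wrapper flips actions at random and hides the flipped rounds from $\mathcal A$, combining the two devices of Yao et al. The new step is to lower the flipping rate when flipping is seen to be costly.

A *schedule* consists of rates $q_j\le1/2$ and thresholds $\ell_j>0$ for stages $j=0,1,\dots$. Put
$$v_j=q_j(1-q_j),\qquad a_j=2\ell_j+3,\qquad \lambda_j=\sqrt{\frac{a_j}{\sigma^2v_jM}},\qquad \psi(x)=x-\frac{x^2}6 .$$

**Meta-Algorithm: Cost-Monitored Flipping.** Each group starts in stage $0$ with score $S=0$. In a round $i$ of a group that is in stage $j$:

1. Obtain $B_i$ and draw $F_i\sim\mathrm{Bern}(q_j)$.
2. If $F_i=0$, play $B_i$ and give the outcome to $\mathcal A$. Otherwise play $1-B_i$ and leave $\mathcal A$ unchanged.
3. Let $X_i=(q_j-F_i)R_i$, and add $\psi(\lambda_jX_i)-a_j/(3M)$ to $S$.
4. If $S\ge\ell_j$, raise an *alarm*: move to stage $j+1$ and reset $S=0$.

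We use two schedules, both with $q_0=q$.

- **Single alarm.** Take $\ell_0=\log(G/\varepsilon)$, where $0<\varepsilon<1$. After its alarm, a group follows $\mathcal A$ without flipping.
- **Geometric.** Take $v_j=4^{-j}v_0$ and $\ell_j=3\cdot2^j$. Randomization never stops.

**Lemma 1.** *For every $\mathcal A$, every environment, every group and every stage $j$ with $q_j>0$:*

*(a) The rounds of that stage contribute at most $\sigma\sqrt{a_jMq_j/(1-q_j)}$ to the cost.*

*(b) If $\|\mu\|\le b$ almost surely, then, given the history on entering the stage, the probability of leaving it is at most $\exp(-\ell_j+b\sqrt{a_jv_j}/\sigma)$.*

*Proof (sketch).* The drift of $S$ is at least a multiple of the cost minus a small correction, and $S$ cannot exceed $\ell_j+3/2$. Part (b) is a supermartingale bound. The full proof is in Appendix A.1. ∎

The first consequence is that alarms never lose power. Call the trial that flips at rate $q$ throughout the *constant-rate trial*. Its action probabilities lie in $[q,1-q]$.

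**Theorem 2.** *Take any test for the constant-rate trial. Run the single-alarm schedule, reject if any alarm occurs, and otherwise apply the given test. In every environment, the rejection probability is at least that of the given test in the constant-rate trial. Under the null it is larger by at most $\varepsilon$.*

*Proof.* Couple the two trials so that they agree until the first alarm. If the given test rejects in the constant-rate trial, so does ours. The two decisions differ only if an alarm occurs. Under the null, Lemma 1(b) with $b=0$ bounds the probability of this by $Ge^{-\ell_0}=\varepsilon$. ∎

In particular, one may take $q=\pi_{\min}$ and the Wald test of Yao et al., both computed at level $\alpha-\varepsilon$. The guarantee for that test is asymptotic, and its power calculation needs a correct working model and constant noise variance. The next two theorems remove these requirements.

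Let $J_i$ be the stage in which round $i$ is played. In rounds with a positive flipping rate, put
$$\hat\mu_i=\frac{(2B_i-1)X_i}{v_{J_i}},\qquad s_i^2=\frac{\sigma^2}{v_{J_i}} .$$
Write $s^2=\sigma^2/v_0$, so that $s^2=n\rho^2/\kappa$ when $q=q(\kappa)$. For exogenous features define
$$b_k=\sum_{i<k}\Pi_{ki}\hat\mu_i,\qquad U=\sum_kb_k\hat\mu_k,\qquad V=\sum_kb_k^2s_k^2,\qquad u=\frac{n\rho^2}8 .$$

**Theorem 3.** *There is a constant $C_0=C_0(\alpha,\beta)$ with the following property. Let $\kappa=C_0\sqrt p$ and suppose $n\rho^2\ge4\sigma^2\kappa$. Run the geometric schedule with $q=q(\kappa)$, and reject if $U\ge u$ or $V\ge\beta u^2/8$. This procedure is valid for exogenous features, for every $G$.*

*Proof (sketch).* Under the null, high stages are so rare that they inflate the variance only by a constant. Under the alternative, reaching a high stage requires a signal that outgrows the extra variance. See Appendix A.2. ∎

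For history-dependent features, fix $\eta\in(0,1/4)$. Consider the spheres in $\mathbb R^p$ of radius $D(1-\eta/2)^j$, for $0\le j\le\lceil(2/\eta)\log(D/\rho)\rceil$. Choose a maximal $(\eta\rho/2)$-separated set on each, and let $\Theta$ be their union. Put $\phi(x)=\log(1+x+x^2/3)$ and
$$W_\theta=\sum_i\left[\phi\Big(\frac{\hat\mu_iZ_i^\top\theta}{s^2}\Big)-\frac{(Z_i^\top\theta)^2}{3s^2}\right].$$

**Theorem 4.** *Let $\varepsilon<\alpha$ and*
$$\kappa=\frac2{1-4\eta}\Big(\log\frac{|\Theta|}{\alpha-\varepsilon}+\frac1\eta\log\frac1\beta\Big),$$
*and suppose $n\rho^2\ge4\sigma^2\kappa$. Run the single-alarm schedule with $q=q(\kappa)$. Reject if an alarm occurs, and otherwise reject if $\max_{\theta\in\Theta}W_\theta\ge\log(|\Theta|/(\alpha-\varepsilon))$. This procedure is valid for history-dependent features. Moreover, $\log|\Theta|\le(p-1+o(1))\log(1/\rho)$ as $\rho\to0$ with $p,D,\eta$ fixed.*

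*Proof (sketch).* Each $e^{W_\theta}$ has mean at most one under the null. Under the alternative, some $\theta\in\Theta$ predicts $\mu$ with relative error at most $\eta$. See Appendix A.3. ∎

## 5 Regret with Adaptive Clipping

### 5.1 Regret of the Wrapper

Assume that each copy of $\mathcal A$ has expected regret at most $\mathcal R(T)$ on the rounds given to it. This holds if $\mathcal R$ is a regret bound for i.i.d. environments and the user's environment is i.i.d. It also holds if $\mathcal R$ is a bound against adaptively chosen contexts and baselines.

To see this, note that given the earlier rounds, $F_i$ is independent of the present context, proposal and potential rewards. In both cases the retained rounds are therefore an initial segment of a run of $\mathcal A$ in an environment of the same kind. Since regret increments are nonnegative, the bound applies to that segment.

**Theorem 5.** *Let $\Lambda=\sqrt{2\log(G/\varepsilon)+3}$ for the single-alarm schedule and $\Lambda=11$ for the geometric schedule. In every environment satisfying (1),*
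$$\mathrm{cost}\le\Lambda\sigma\sqrt{\frac{Gnq}{1-q}},$$
*and under the assumption above,*
$$\frac{\mathrm{reg}}N\le\frac{\mathcal R(T)}{1-q}+\Lambda\sigma\sqrt{\frac GN\cdot\frac{qT}{1-q}} .$$
*If $|\mu_i|\le1$ for all $i$, then also $\mathrm{reg}/N\le\mathcal R(T)+qT$.*

*Proof.* Sum Lemma 1(a) over groups and stages. For the geometric schedule, $a_j\le9\cdot2^j$ and
$$\frac{q_j}{1-q_j}=\frac{v_j}{(1-q_j)^2}\le4^{-j}\frac q{1-q}.$$
Since $3\sum_{j\ge0}2^{-j/2}<11$, the cost bound follows.

Let $d_i=\max\{\mu_i,0\}-B_i\mu_i\ge0$. Then $\mathrm{reg}=\mathbb E\sum_id_i+\mathrm{cost}$, and
$$(1-q)\,\mathbb E\sum_id_i\le\mathbb E\sum_i(1-F_i)d_i\le N\mathcal R(T).$$
For the last claim, bound the regret of each flipped round by one. ∎

No linear model is used here. With $q=q(\kappa)$, the cost bound reads
$$\mathrm{cost}\le\frac{\Lambda}{1-q}\cdot\frac{\sigma^2\sqrt{G\kappa}}{\rho}. \tag{3}$$

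### 5.2 The Price of Power

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 6.**

*(a) There is $C=C(\alpha,\beta)$ with the following property. Suppose $n\rho^2\ge C\sigma^2\sqrt p$, $M\ge Cp$ and $CG\rho^2\min\{p,\log 2M\}\le\sigma^2$. Put $\Gamma=\min\{p,\log(e+n\rho^2/(\sigma^2\sqrt p))\}$. Then*
$$\frac1C\cdot\frac{\sigma^2\sqrt G}{\rho}\Big(\frac p\Gamma\Big)^{1/4}\le\mathrm{Price}_{\rm ex}\le C\,\frac{\sigma^2\sqrt G}{\rho}\,p^{1/4}.$$

*(b) Fix $p\ge2$ and $G,D,\sigma,\alpha,\beta$. Let $\rho\to0$ with $n\rho^2/\log(1/\rho)\to\infty$, and put $\Psi=\sigma^2\rho^{-1}\sqrt{2G(p-1)\log(1/\rho)}$. Then*
$$\sup_{x>0}x\big(1-\beta-\Phi(x-z_\alpha)\big)\le\liminf\frac{\mathrm{Price}_{\rm hd}}\Psi\le\limsup\frac{\mathrm{Price}_{\rm hd}}\Psi\le(1-\beta)\sqrt{2\log\frac G\alpha+3}.$$

*Both lower bounds are attained in environments with a constant effect, in which $\mathcal A$ has zero regret.*

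*Proof (sketch).* The upper bounds come from (3). For the lower bounds, we hide a random effect in one group, so that the group must make many overrides. A small constant effect is then not noticed in time, and every override pays for it. See Appendices A.4–A.6. ∎

Part (a) is tight up to constants if $p$ is bounded or if $\pi_{\min}$ is bounded away from zero. Otherwise the gap is of order at most $\log^{1/4}(1/\pi_{\min})$.

In part (b), taking $x=z_\alpha-\sqrt{z_\alpha}$ shows that the ratio of the two sides tends to one as $\alpha\to0$. In this iterated limit,
$$\mathrm{Price}_{\rm hd}\sim\frac{2(1-\beta)\sigma^2}{\rho}\sqrt{G(p-1)\log\frac1\rho\,\log\frac1\alpha}.$$

Theorem 6 uses alternatives in which users differ. For fixed $\pi_{\min}$, the rate $\sqrt T$ is unavoidable even with identically distributed users.

**Proposition 7.** *Let $G=N$, $p=1$, $Z_i=1$, $\nu^2=\sigma^2/2$ and $\rho\le\nu$. Let all rewards be independent, with $R_i(1)\sim\mathcal N(0,\nu^2)$ and $R_i(0)\sim\mathcal N(-\delta,\nu^2)$. Any procedure with level $\alpha$ at $\delta=0$ and power $1-\beta$ at $\delta=\rho$ satisfies, at $\delta=\nu/(2\sqrt T)$,*
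$$\frac{\mathrm{reg}}N\ge(1-\alpha-\beta)^2\,\frac{\nu^2}{n\rho^2}\,\nu\sqrt T .$$

The right side is of order $\sigma\pi_{\min}\sqrt T$. The proof is in Appendix A.7.

## 6 Directions for Extensions

**Many groups.** For fixed $\alpha$, the two sides of Theorem 6(b) differ by a factor of order $\sqrt{\log G}$ when $G$ is large. We do not know whether a wrapper that inspects the features can remove it.

**Secondary analyses.** Lowering the flipping rate reduces the precision of later effect estimates. By the estimation lower bounds cited in Section 2, some loss of this kind is unavoidable. Protecting several prespecified tests at once is a natural next problem.

## 7 Discussion & Conclusion

A wrapper that monitors its own cost pays roughly the square root of the number of overrides that the power calculation calls for. Theorem 6 shows that this is optimal, up to the logarithmic gaps stated there.

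The gain is in the worst case over effects. For a short study with a small effect and no pooling, alarms are unlikely, and the wrapper behaves like constant-rate flipping. The constant $C_0$ is large and has not been optimized, whereas Theorems 2, 4 and 5 are fully explicit.

## References

- Boruvka, Almirall, Witkiewitz and Murphy (2018). Assessing time-varying causal effect moderation in mobile health. *JASA*.
- Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*
- Degenne, Nedelec, Calauzènes and Perchet (2019). Bridging the gap between regret minimization and best arm identification, with application to A/B tests. *AISTATS*.
- Delyon (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*
- Garivier, Kaufmann and Lattimore (2016). On explore-then-commit strategies. *NeurIPS*.
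- Greenewald, Tewari, Murphy and Klasnja (2017). Action centered contextual bandits. *NeurIPS*.
- Ham, Bojinov, Lindon and Tingley (2022). Design-based confidence sequences. arXiv:2210.08639.
- Ingster, Tsybakov and Verzelen (2010). Detection boundary in sparse regression. *Electron. J. Statist.*
- Khamaru, Deshpande, Lattimore, Mackey and Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Kline, Saggio and Sølvsten (2020). Leave-out estimation of variance components. *Econometrica*.
- Kwapień and Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*
- Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Li, Mandel, Phillips, Rafferty, Schwartz, Kong and Williams (2026). A statistically reliable optimization framework for bandit experiments in scientific discovery. arXiv:2603.11267.
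- Liang and Bojinov (2023). An experimental design for anytime-valid causal inference on multi-armed bandits. arXiv:2311.05794.
- Ma, Cai and Wei (2026). Optimal regret–inference tradeoffs in bandits: a geometric characterization. arXiv:2612.06557.
- Molitor and Gold (2025). Anytime-valid inference in adaptive experiments: covariate adjustment and balanced power. arXiv:2506.20523.
- Schalkwijk and Kailath (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory*.
- Simchi-Levi and Wang (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*.
- Wu, Shariff, Lattimore and Szepesvári (2016). Conservative bandits. *ICML*.
- Yao, Brunskill, Pan, Murphy and Doshi-Velez (2021). Power constrained bandits. *PMLR* 149. arXiv:2004.06230.

## Appendix A Proofs

### A.1 Proof of Lemma 1

We use the elementary bounds
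$$\psi\le\tfrac32,\qquad \psi\le\phi,\qquad \phi\ge-\log4,\qquad |\phi'|\le\tfrac2{\sqrt3},\qquad |(e^\psi)'|\le2. \tag{4}$$
The second is Delyon's inequality. It holds because $\phi-\psi$ vanishes at $0$ and has derivative $x^3/(9+9x+3x^2)$. We also use Ville's inequality: a nonnegative supermartingale started at one ever reaches $x$ with probability at most $1/x$.

Let $g_i=(2B_i-1)\mu_i$. In stage $j$, conditioning on $F_i$ gives
$$\mathbb E_iX_i=v_jg_i,\qquad \mathbb E_iX_i^2\le v_j\sigma^2,\qquad \mathbb E_i[(B_i-A_i)\mu_i]=q_jg_i .$$
In particular, $\mathbb E_i\hat\mu_i=\mu_i$ and $\mathbb E_i\hat\mu_i^2\le s_i^2$.

Let $I_i$ indicate that round $i$ belongs to the given group and stage. It is known before the round, and $\sum_iI_i\le M$. Let $\Delta_i$ be the increment of the score.

(a) The score is below $\ell_j$ before its last increment, and each increment is at most $3/2$. Hence $\sum_iI_i\Delta_i\le a_j/2$. On $\{I_i=1\}$,
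$$\mathbb E_i\Delta_i\ge\lambda_jv_jg_i-\frac{a_j}{6M}-\frac{a_j}{3M}.$$
Summing and taking expectations gives $\lambda_jv_j\,\mathbb E\sum_iI_ig_i\le a_j$. The cost of the stage is therefore at most $q_ja_j/(\lambda_jv_j)$, which is the stated bound.

(b) By (4), on $\{I_i=1\}$,
$$\mathbb E_ie^{\Delta_i}\le e^{-a_j/(3M)}\Big(1+\lambda_jv_jg_i+\frac{a_j}{3M}\Big)\le e^{\lambda_jv_jg_i}.$$
Thus the running product of the factors $\exp\{I_i(\Delta_i-\lambda_jv_jg_i)\}$ is a supermartingale. By Cauchy–Schwarz, every partial sum of $\lambda_jv_jI_ig_i$ is at most $\lambda_jv_j\sqrt M\,b=b\sqrt{a_jv_j}/\sigma$. Apply Ville's inequality from the time the stage is entered. ∎

### A.2 Proof of Theorem 3

In this proof, $C$ denotes universal constants.

**Step 1: under the null, $\mathbb EV\le Cps^4$.** The difficulty is that $J_k$ and $b_k$ are dependent. We handle it by a change of measure.

Fix $k$ and $j$ with $\mathbb P(J_k=j)>0$. Every stage $j'<j$ can be left, so its increments can be positive. Hence $a_{j'}<9M/2$.

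Let $I_i$ indicate that $i<k$, that round $i$ is in the group of round $k$, and that $J_i<j$. Put
$$x_i=I_i\lambda_{J_i}X_i,\qquad L_i=\frac{e^{\psi(x_i)}}{\mathbb E_ie^{\psi(x_i)}},\qquad d\mathbb Q=\prod_iL_i\,d\mathbb P .$$
We have $\mathbb E_ix_i=0$ and $\mathbb E_ix_i^2\le I_ia_{J_i}/M$. Jensen's inequality and (4) give
$$e^{-3/4}\le\mathbb E_ie^{\psi(x_i)}\le e^{I_ia_{J_i}/(3M)} .$$
On $\{J_k=j\}$ the thresholds $\ell_0,\dots,\ell_{j-1}$ have been crossed, so $\prod_iL_i\ge e^{3(2^j-1)}$. Consequently,
$$\mathbb E\big[b_k^2\,\mathbf 1\{J_k=j\}\big]\le e^{-3(2^j-1)}\,\mathbb E^{\mathbb Q}b_k^2. \tag{5}$$

Since $L_i\le e^{9/4}$, we have $\mathbb E_i^{\mathbb Q}\hat\mu_i^2\le e^{9/4}s_i^2$. Since $\mathbb E_i\hat\mu_i=0$ and $|e^{\psi(x)}-1|\le2|x|$,
$$|\mathbb E_i^{\mathbb Q}\hat\mu_i|\le2e^{3/4}\,\mathbb E_i|x_i\hat\mu_i|\le5I_is_i\sqrt{a_j/M}.$$
Split $b_k$ into its $\mathbb Q$-martingale part and its drift. Applying Cauchy–Schwarz to the drift, with $\sum_iI_i\le M$, gives
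$$\mathbb E^{\mathbb Q}b_k^2\le2(e^{9/4}+25a_j)\sum_{i<k}\Pi_{ki}^2\,\mathbb E^{\mathbb Q}s_i^2 .$$

In every round played at a stage $\ge j$, in any group, $L_i=1$. The proof of Lemma 1(b) therefore applies to those stages under $\mathbb Q$, and each is left with conditional probability at most $e^{-3}$. Since $s_i^2=4^{J_i}s^2$,
$$\mathbb E^{\mathbb Q}s_i^2\le4^js^2\sum_{t\ge0}(4e^{-3})^t\le2\cdot4^js^2 .$$
Insert these bounds in (5), multiply by $4^js^2$, and sum over $j$ and $k$:
$$\mathbb EV\le Cs^4\sum_j32^je^{-3(2^j-1)}\sum_{i,k}\Pi_{ki}^2\le Cps^4 .$$

**Step 2: level.** Under the null, $U$ is a sum of martingale differences and $\mathbb EU^2\le\mathbb EV$. Because $s^2=8u/\kappa$, the rejection probability is at most
$$(1+8/\beta)\,\frac{\mathbb EV}{u^2}\le\frac{Cp}{\beta\kappa^2}.$$
This is at most $\alpha$ for large $C_0$.

**Step 3: triangular truncation.** Let $\Pi_<$ be the strictly lower triangular part of $\Pi$. We claim
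$$\|\Pi_<\|_{\rm op}\le2\lceil\log_2p\rceil+1. \tag{6}$$
This is a version of the classical bound of Kwapień and Pełczyński (1970).

We show by induction that if $0\preceq P\preceq I$ and $\operatorname{tr}P\le2^t$, then $\|P_<\|_{\rm op}\le2t+1$. For $t=0$, use the Frobenius norm. For $t\ge1$, choose an index such that the principal blocks strictly before and strictly after it each have trace at most $2^{t-1}$. Then $P_<$ is the direct sum of the triangular parts of these blocks, plus two rectangular submatrices of $P$. Each rectangle has norm at most one, which completes the induction.

**Step 4: power.** Assume (2), and let $\xi=\hat\mu-\mu$. Then
$$U=\mu^\top\Pi_<\mu+(\Pi_<^\top\mu)^\top\xi+\sum_kb_k\xi_k. \tag{7}$$
Since $\Pi\mu=\mu$, the first term equals $\frac12(\|\mu\|^2-\sum_i\Pi_{ii}\mu_i^2)$, which is at least $\|\mu\|^2/4$.

For the second term, let $K=\|\mu\|^2/s^2\ge\kappa\ge1$. By Lemma 1(b), stage $j$ is left with conditional probability at most $\exp(-3\cdot2^j+3\sqrt{K2^{-j}})$. This is at most $e^{-3}$ once $8^j\ge4K$. Hence $\mathbb Es_i^2\le CK^{2/3}s^2$ for all $i$.

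The vector $\Pi_<^\top\mu$ is deterministic. By (6) and Chebyshev's inequality, the second term exceeds $\|\mu\|^2/16$ in absolute value with probability at most $C\log^2(2p)K^{-1/3}$. Since $K\ge C_0\sqrt p$, this is at most $\beta/2$ for large $C_0$, uniformly in $p$.

For the third term, keep summand $k$ only if $\sum_{i\le k}b_i^2s_i^2<\beta u^2/8$. This condition is known before round $k$ is randomized. The truncated martingale has second moment at most $\beta u^2/8$, and it equals the third term on $\{V<\beta u^2/8\}$. It exceeds $\|\mu\|^2/16\ge u/2$ in absolute value with probability at most $\beta/2$.

Thus, with probability at least $1-\beta$, either $V\ge\beta u^2/8$ or $U\ge\|\mu\|^2/8\ge u$. ∎

### A.3 Proof of Theorem 4

Around the points of a $t$-separated set on a sphere of radius $r$, place disjoint balls of radius $t/2$. They lie in a shell of thickness at most $t$, so there are at most $2p(1+2r/t)^{p-1}$ points. Therefore
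$$|\Theta|\le2p\Big(2+\frac2\eta\log\frac D\rho\Big)\Big(1+\frac{4D}{\eta\rho}\Big)^{p-1},$$
which proves the last claim.

By the coupling in Theorem 2, it suffices to prove validity at level $\alpha-\varepsilon$ in the constant-rate trial. Fix $\theta$, and put $f_i=Z_i^\top\theta$ and $x_i=\hat\mu_if_i/s^2$. Then
$$\mathbb E_ix_i=\mu_if_i/s^2,\qquad \mathbb E_ix_i^2\le f_i^2/s^2 .$$
Under the null this gives $\mathbb Ee^{W_\theta}\le1$. Markov's inequality and a union bound give the level.

For power, we may assume $\|\delta\|\ge\rho$, since otherwise $\|\mu\|^2<n\rho^2$. There are $\theta\in\Theta$ and $t\in[1-\eta/2,1]$ with $\|\theta-t\delta\|\le\eta\rho/2$. On the event $\|\mu\|^2\ge n\rho^2$, this fixed $\theta$ satisfies $\|f-\mu\|\le\eta\|\mu\|$.

Taylor's theorem and (4) give
$$e^{-\eta\phi(x)}\le1-\eta\phi(x)+\tfrac12\,4^\eta\eta^2\phi(x)^2\le1-\eta x+\eta\big(\tfrac16+\eta\big)x^2 .$$
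Take conditional expectations, multiply over rounds and apply Markov's inequality. With probability at least $1-\beta$,
$$W_\theta\ge\frac{\langle f,\mu\rangle-(\frac12+\eta)\|f\|^2}{s^2}-\frac1\eta\log\frac1\beta .$$
On the event above, the numerator equals
$$\tfrac12\|\mu\|^2-\tfrac12\|f-\mu\|^2-\eta\|f\|^2\ \ge\ \tfrac12(1-4\eta)\|\mu\|^2 .$$
Since $\|\mu\|^2/s^2\ge\kappa$ there, the test rejects. ∎

### A.4 Theorem 6: Upper Bounds and Common Setup

The upper bound in (a) follows from Theorem 3 and (3).

For (b), fix $0<\beta'<\beta$. Using the common seed, run the procedure of Theorem 4 with Type 2 error $\beta'$ with probability $(1-\beta)/(1-\beta')$. Otherwise follow $\mathcal A$ and accept. This procedure is valid, and $q\to0$ in the stated regime. Apply (3) and let $\rho\to0$. Then let $\beta'\to0$, $\eta\to0$ and $\varepsilon\to\alpha$.

In the lower bounds, $\mathcal A$ always proposes action 1. The reward $R_i(1)$ is independent centered noise, which we treat as part of the seed. We write $R_i(0)=-y_i$, so that $\mu_i=\mathbb E_iy_i$. An *override* is a round with $A_i=0$.

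We single out one group and number its rounds $1,\dots,M$. All other groups have zero features and pure-noise rewards. We will bound from below the expected number of overrides in the chosen group, in an environment $\mathbb P_h$ with constant effect $h>0$.

The law of a group's data does not depend on the environments of the other groups. If independent copies of $\mathbb P_h$ are run in all groups, the bound therefore holds in each of them. In that environment $\mathcal A$ is optimal and every override costs $h$.

### A.5 Lower Bound in Theorem 6(a)

Let $\eta=(1-\alpha-\beta)/4$, $\nu=\sigma/2$ and $r^2=C_1G\rho^2$. We choose $C_1$ large, then $c_1$ below small, and finally $C$ large. All three depend only on $\eta$.

Let the $Z_i$ be i.i.d., with first coordinate $1$ and the other coordinates independent uniform signs. Draw $\delta\sim\mathcal N(0,(r^2/p)I)$ and $y_i\sim\mathcal N(Z_i^\top\delta,\nu^2)$. Call the joint law $\mathbb P_*$.

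**Step 1: $\mathbb P_*(\text{accept})\le\beta+\eta$.** It suffices to show that $(Z,\delta)$ satisfies (1) and (2) with probability at least $1-\eta$. With our choice of constants, each of the following fails with probability at most $\eta/4$.

- $\|\delta\|^2\ge2G\rho^2$. Use $\mathbb P(\chi_p^2\le xp)\le(ex)^{p/2}$.
- $\|\mu\|^2\ge M\|\delta\|^2/2$. Given $\delta$, we have $\mathbb E\mu_i^2=\|\delta\|^2$ and $\mathbb E\mu_i^4\le3\|\delta\|^4$, so the failure probability is at most $8/M$.
- $\sum_i\Pi_{ii}\mu_i^2\le M\|\delta\|^2/4$. The left side is at most $(p\sum_i\mu_i^4)^{1/2}$, so the failure probability is at most $48p/M$.
- $\max_i|\mu_i|\le\sigma/2$. Each $\mu_i$ is $\mathcal N(0,r^2)$ and $|\mu_i|\le\|\delta\|_1$, so $\mathbb E\max_i|\mu_i|\le r\sqrt{2\min\{p,\log2M\}}$.

**Step 2: a nearby null.** Let $\mathcal N(\hat\delta_i,\Sigma_i)$ be the posterior before round $i$. The matrix $\Sigma_i\preceq(r^2/p)I$ is determined by the features of earlier overrides. The predictive law of $y_i$ is $\mathcal N(Z_i^\top\hat\delta_i,\nu_i^2)$, where
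$$\nu_i^2=\nu^2+Z_i^\top\Sigma_iZ_i\in[\nu^2,\nu^2+r^2].$$
Define $\mathbb P_h$ by the same features and $y_i\sim\mathcal N(h,\nu_i^2)$. For $h,r\le\nu$ it satisfies (1). Conditionally on the features, $\mathbb P_0$ is an exogenous null, so $\mathbb P_0(\text{reject})\le\alpha$.

Let $m=\lfloor c_1\sqrt{p/\Gamma}\,\nu^2/r^2\rfloor$, which is at least one for large $C$. Stop the data after the $m$-th override, and freeze the posterior there. Let $O_i$ indicate that round $i$ is one of the first $m$ overrides. By the chain rule, the stopped laws satisfy
$$\mathrm{KL}(\mathbb P_*,\mathbb P_0)\le\frac1{2\nu^2}\,\mathbb E_*\sum_iO_i(Z_i^\top\hat\delta_i)^2 .$$

The posterior mean is a martingale with at most $m$ nonzero increments. Each has conditional second moment $\|\Sigma_iZ_i\|^2/\nu_i^2\le r^4/(p\nu^2)$. Its second moment at any stopping time is therefore at most $b=mr^4/(p\nu^2)$. Applying this just before each override's reward gives $\mathbb E_*\sum_iO_i\|\hat\delta_i\|^2\le mb$.

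Let $t=\min\{p,2\log(1+M/m)\}$. We have
$$O_i(Z_i^\top\hat\delta_i)^2\le t\,O_i\|\hat\delta_i\|^2+\big((Z_i^\top\hat\delta_i)^2-t\|\hat\delta_i\|^2\big)_+ .$$
The last term is zero if $t=p$. Otherwise, note that $Z_i$ is independent of $\hat\delta_i$, and that multiplying $Z_i$ by a uniform sign makes all its coordinates uniform signs. Hoeffding's inequality then bounds the mean of the last term by $4e^{-t/2}b\le4mb/M$. Hence
$$\mathrm{KL}(\mathbb P_*,\mathbb P_0)\le\frac{(t+4)m^2r^4}{2p\nu^4}\le\frac{(t+4)c_1^2}{2\Gamma}.$$
Since $M/m\le(8C_1/c_1)\sqrt\Gamma\,n\rho^2/(\sigma^2\sqrt p)$, we have $t\le3\Gamma+2\log(8C_1/c_1)$. For small $c_1$, the divergence is thus at most $2\eta^2$.

**Step 3: a costly constant effect.** Take $h=2\eta\nu/\sqrt m$. The stopped laws satisfy $\mathrm{KL}(\mathbb P_h,\mathbb P_0)\le mh^2/(2\nu^2)=2\eta^2$. By Pinsker's inequality, both total variation distances are at most $\eta$.

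Let $\mathcal E$ be the event that fewer than $m$ overrides occur. On $\mathcal E$ the stopped data are the full data, so
$$\mathbb P_h(\mathcal E)\le\eta+\alpha+\mathbb P_0(\mathcal E,\text{accept})\le\alpha+\beta+3\eta=1-\eta .$$
By Appendix A.4, the total cost is at least $G\eta mh=2\eta^2G\nu\sqrt m$. Substituting the value of $m$ proves the claim. ∎

### A.6 Lower Bound in Theorem 6(b)

Fix $x>0$ and $\gamma\in(0,1/2)$. Set
$$\nu^2=(1-\gamma)\sigma^2,\qquad r^2=(1+\gamma)G\rho^2,\qquad \omega^2=\nu^2+r^2,\qquad b=\nu/\omega,$$
$$d=\Big\lfloor\frac{2(1-\gamma)\nu^2}{r^2}\log\frac1\rho\Big\rfloor,\qquad m=(p-1)d,\qquad h=\frac{x\omega}{\sqrt m},\qquad w=\Big\lceil\frac M{\gamma m}\Big\rceil .$$
Then $mr^2\to\infty$, $h=o(r)$ and $w=O(M/m)$.

**Step 1: construction.** A round is *revealing* if it is an override or if its number is a multiple of $w$. In the second case, the environment includes $y_i$ in the next context. At most $\gamma m$ rounds are of the second kind. A round has *index* $j$ if exactly $j$ revealing rounds precede it. Denote the successive revealed values by $y^{(0)},y^{(1)},\dots$

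Let $\delta=(\theta_1,\dots,\theta_{p-1},D/2)$, where the $\theta_k$ are i.i.d. $\mathcal N(0,\rho^\gamma)$. For $j<m$, write $j=(k-1)d+l$ with $0\le l<d$. Let $\mathcal N(\hat\theta_j,\tau_j^2)$ be the posterior of $\theta_k$ given the first $j$ revealed values. All rounds of index $j$ use the feature
$$Z^{(j)}=\frac r{\tau_j}e_k+\frac2D\Big(h-\frac{r\hat\theta_j}{\tau_j}\Big)e_p .$$
Their effect is $h+r\zeta_j$, where $\zeta_j=(\theta_k-\hat\theta_j)/\tau_j$. Rounds of index at least $m$ have zero features. Let $y_i\sim\mathcal N(\mu_i,\nu^2)$, and call the joint law $\mathbb P_*$.

Gaussian updating gives $\tau_j=\rho^{\gamma/2}b^l$. Given the earlier revealed values, $\zeta_j\sim\mathcal N(0,1)$. Therefore $y^{(0)},\dots,y^{(m-1)}$ are i.i.d. $\mathcal N(h,\omega^2)$ under $\mathbb P_*$. This sequence can be generated in advance, independently of the seed.

**Step 2: admissibility.** Since $b^{-d}\le e^{dr^2/(2\nu^2)}\le\rho^{-(1-\gamma)}$, we have $r/\tau_j=O(\rho^{\gamma/2})$ uniformly in $j$. With probability $1-o(1)$, $\max_j|\zeta_j|\le2\sqrt{\log m}$ and all $\theta_k$ are $o(1)$. Then all $\hat\theta_j=\theta_k-\tau_j\zeta_j$ are uniformly $o(1)$ too. So with probability $1-o(1)$,
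$$\|\delta\|\le D,\qquad \|Z^{(j)}\|\le1,\qquad (h+r\zeta_j)^2\le\gamma\sigma^2\qquad\text{for all }j<m .$$
Replace a feature by zero whenever one of the last two conditions fails. For each $\delta$ with $\|\delta\|\le D$, this gives an admissible environment, and it changes $\mathbb P_*$ by $o(1)$ in total variation. Validity implies
$$\mathbb P_*\big(\text{accept},\ \|\mu\|^2\ge n\rho^2\big)\le\beta+o(1). \tag{8}$$

**Step 3: the signal is large.** Let $t_j\le w$ be the number of rounds of index $j$. It is determined by the seed and the first $j$ revealed values.

For $j\le j'<m$, condition on the seed and the first $j'$ revealed values. If $j$ and $j'$ use different coordinates, then $\zeta_j$ and $\zeta_{j'}$ are conditionally independent. Otherwise $\zeta_j=b^{j'-j}\zeta_{j'}$ plus a known constant. The conditional mean of $(\zeta_j^2-1)(\zeta_{j'}^2-1)$ is accordingly $0$ or $2b^{2(j'-j)}$. Hence
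$$\mathbb E_*\Big(\sum_{j<m}t_j(\zeta_j^2-1)\Big)^2\le\frac{4w^2m}{1-b^2}=O\Big(\frac{M^2}{mr^2}\Big)=o(M^2).$$

Let $\mathcal E$ be the event that fewer than $m$ revealing rounds occur. On $\mathcal E$ we have $\sum_{j<m}t_j=M$, and so
$$\|\mu\|\ge r\Big(\sum_{j<m}t_j\zeta_j^2\Big)^{1/2}-h\sqrt M=(1+o_{\mathbb P}(1))\,r\sqrt M .$$
Since $r^2M=(1+\gamma)n\rho^2$, inequality (8) yields
$$\mathbb P_*(\mathcal E,\text{accept})\le\beta+o(1). \tag{9}$$

**Step 4: comparison with constant effects.** Define $\mathbb P_0$ and $\mathbb P_h$ by drawing the $y_i$ i.i.d. from $\mathcal N(0,\omega^2)$ and $\mathcal N(h,\omega^2)$, respectively. In both, compute the features from the revealed values by the same formulas as in Step 1, and replace any feature of norm above one by zero. Both environments satisfy (1) for small $\rho$.

Up to the $m$-th revealing round, the data laws under $\mathbb P_h$ and $\mathbb P_*$ differ by $o(1)$ in total variation. Thus (9) also holds for $\mathbb P_h$.

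The event $\mathcal E\cap\{\text{reject}\}$ is determined by the seed and $y^{(0)},\dots,y^{(m-1)}$. Its $\mathbb P_0$-probability is at most $\alpha$. By the Neyman–Pearson lemma, its $\mathbb P_h$-probability is at most $\Phi(x-z_\alpha)$.

Outside $\mathcal E$ there are at least $(1-\gamma)m$ overrides. By Appendix A.4, the total cost is at least
$$(1-\gamma)\,G\omega\sqrt m\;x\big(1-\beta-\Phi(x-z_\alpha)-o(1)\big).$$
Finally, $G\omega\sqrt m/\Psi\to1$ as $\rho\to0$ and then $\gamma\to0$. Taking the supremum over $x$ completes the proof. ∎

### A.7 Proof of Proposition 7

Let $K_g\le T$ be the number of rounds in which user $g$ receives action 0. The chain rule and Pinsker's inequality give
$$\frac{\rho^2}{2\nu^2}\sum_g\mathbb E_0K_g=\mathrm{KL}(\mathbb P_0,\mathbb P_\rho)\ge2(1-\alpha-\beta)^2 .$$

Let $h=\nu/(2\sqrt T)$, and let $L_g$ be the likelihood ratio of $\delta=h$ to $\delta=0$ for the seed and the data of user $g$. The inequality $(1-x)_+^2\le2(x-1-\log x)$ gives
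$$\mathbb E_0(1-L_g)_+^2\le h^2\,\mathbb E_0K_g/\nu^2 .$$
By Cauchy–Schwarz,
$$\mathbb E_0K_g-\mathbb E_hK_g=\mathbb E_0[K_g(1-L_g)]\le\sqrt{T\,\mathbb E_0K_g}\cdot\frac h\nu\sqrt{\mathbb E_0K_g}=\tfrac12\mathbb E_0K_g .$$
Therefore
$$\mathrm{reg}=h\sum_g\mathbb E_hK_g\ge\frac{(1-\alpha-\beta)^2\nu^3}{\rho^2\sqrt T}.$$
Dividing by $N$ gives the claim. ∎
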